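\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An elementary proof of the variance bound for the MSK free energy at critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Collins-Woodfin and Le on the multi-species Sherrington--Kirkpatrick model with no external field and with species proportions converging at rate $O(N^{-1})$. The theorem says that the free energy has variance $O(\log^2N)$ at the conjectured critical inverse temperature $\beta_c$, and variance $O(\log^2N+N^{1-\alpha})$ at $\beta^2=\beta_c^2+dN^{-\alpha}$ for fixed $\alpha,d>0$. The main step is to translate the disorder and apply Jensen's inequality, which bounds the inverse moment of the normalized partition function by its second moment. No interpolation or stochastic calculus is used, and the variance profile need not be positive semi-definite.
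\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} is a system of $N$ Ising spins in which every pair interacts through an independent Gaussian coupling. In the absence of an external field, its free energy (the logarithm of the partition function) has Gaussian fluctuations of order one at every temperature above the critical one \cite{ALR}.

At the critical temperature, Chen and Lam \cite{ChenLam} bounded the variance by $O(\log^2N)$. Schertzer \cite{Schertzer} improved this to $\frac14\log N+O(1)$, and Du and Huang \cite{DuHuang} proved that the variance equals $\frac16\log N+O(1)$, as physicists had predicted. Y.~Chen \cite{YChen} gave a second proof of this asymptotic, and Tierz \cite{Tierz} obtained logarithmic upper bounds from an exact identity for the couplings at one spin.

This note is about the multi-species SK (MSK) model, in which the variance of a coupling depends on the types of the two spins that it joins.

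\begin{definition}[MSK model]
Let $k\geq1$, let $\Lambda$ be a $k\times k$ diagonal matrix with positive diagonal entries and trace one, and let $\Delta^2=(\Delta^2_{st})$ be a non-zero symmetric $k\times k$ matrix with non-negative entries. For each $N\geq k$, split $\{1,\dots,N\}$ into non-empty species $I_1,\dots,I_k$ of sizes $n_1,\dots,n_k$, in such a way that $\Lambda_N:=\frac1N\diag(n_1,\dots,n_k)$ converges to $\Lambda$. The Hamiltonian and the free energy are
\[
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^Ng_{ij}\sigma_i\sigma_j,
\qquad
F_N(\beta)=\log\sum_{\sigma\in\{-1,1\}^N}e^{\beta H_N(\sigma)},
\]
where the $g_{ij}$ are independent and $g_{ij}\sim\mathcal N(0,\Delta^2_{st})$ for $i\in I_s$, $j\in I_t$.
\end{definition}

For positive definite $\Delta^2$, the limit of $F_N(\beta)/N$ was identified in \cite{Barra,Panchenko}. Writing $\rho$ for the spectral radius, set
\begin{equation}\label{eq:bc}
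\beta_c=\rho(2\Lambda\Delta^2)^{-1/2}.
\end{equation}
Dey and Wu \cite{DeyWu} proved replica symmetry and a central limit theorem for $\beta<\beta_c$. Following \cite{CWL}, we call $\beta_c$ the conjectured critical inverse temperature; only the formula \eqref{eq:bc} matters below. Collins-Woodfin and Le \cite[Theorem 1.2]{CWL} extended the method of Chen and Lam to prove the following theorem for positive semi-definite $\Delta^2$. Our purpose is to give a simpler proof, which does not need that assumption.

\begin{theorem}\label{thm:main}
For every MSK model with $\Lambda_N=\Lambda+O(N^{-1})$, the following bounds hold for all $N\geq k$.
\begin{enumerate}
\item With a constant $C$ that depends only on the model,
\[
\Var\big(F_N(\beta_c)\big)\leq C\big((\log N)^2+1\big).
\]
\item For any $\alpha,d>0$, with a constant $C$ that depends only on $\alpha$, $d$ and the model,
\[
\Var\Big(F_N\big(\sqrt{\beta_c^2+dN^{-\alpha}}\,\big)\Big)\leq C\big((\log N)^2+N^{1-\alpha}\big).
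\]
\end{enumerate}
\end{theorem}

\subsection{Proof set-up}

Fix $N$ and $\beta>0$. To each configuration $\sigma$ attach the vector $x_\sigma\in\RR^{N\times N}$ with coordinates $(x_\sigma)_{ij}=\beta(\Delta^2_{st}/N)^{1/2}\sigma_i\sigma_j$ for $i\in I_s$, $j\in I_t$. We may then write $\beta H_N(\sigma)=z\cdot x_\sigma$, where $z$ is a standard Gaussian vector in $\RR^{N\times N}$. The inner product
\begin{equation}\label{eq:cov}
x_\sigma\cdot x_\tau=\frac{\beta^2}{N}\sum_{s,t=1}^k\Delta^2_{st}\Big(\sum_{i\in I_s}\sigma_i\tau_i\Big)\Big(\sum_{j\in I_t}\sigma_j\tau_j\Big)
\end{equation}
is a function of the products $\sigma_i\tau_i$ alone. Hence neither of the numbers
\begin{equation}\label{eq:M}
v:=|x_\sigma|^2,\qquad M:=2^{-N}\sum_\tau e^{x_\sigma\cdot x_\tau}
\end{equation}
depends on $\sigma$. Define the normalized partition function
\[
W=W(z):=2^{-N}\sum_\sigma e^{z\cdot x_\sigma-v/2}.
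\]
Then $\EE W=1$ and $\EE W^2=M\geq1$, and $\log W$ differs from $F_N(\beta)$ by a constant.

The upper tail of $\log W$ is controlled by $\EE W=1$, so the issue is the lower tail. We control it with the inequality $\EE W^{-1}\leq M$. Since $M$ grows at most polynomially in $N$ at $\beta_c$, this gives the first statement of the theorem. The only Gaussian fact involved is the change of variables
\begin{equation}\label{eq:shift}
\EE\,\varphi(z+x)=\EE\big[e^{z\cdot x-|x|^2/2}\varphi(z)\big],\qquad \varphi\geq0.
\end{equation}
The same argument gives the second statement when $\alpha\geq\frac12$. When $\alpha<\frac12$ we also use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM} and integration by parts: for smooth $f$ with bounded first and second derivatives,
\begin{equation}\label{eq:tools}
\Var f(z)\leq\EE|\nabla f(z)|^2,
\qquad
\EE[z\cdot\nabla f(z)]=\EE\operatorname{tr}\nabla^2f(z).
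\end{equation}

\subsection{Earlier proofs and the indefinite case}

The proofs in \cite{ChenLam,CWL} start from Chatterjee's formula \cite{Chatterjee} for the variance as an integral of overlaps, and bound the integrand by a second interpolation with two coupled replicas. Positive semi-definiteness is needed there for the sign of a derivative, and again to linearize a quadratic form. Neither step occurs here, so Theorem \ref{thm:main} covers the bipartite model and the other indefinite profiles left open in \cite{CWL}.

The closest earlier argument is that of Schertzer \cite{Schertzer}, who also bounds the variance in terms of $\EE W^2$. He deduces $\Var(\log W)\leq\log\EE W^2$ from W.-K.~Chen's theorem \cite{WKChen} that $\lambda\mapsto\lambda^{-1}\log\EE e^{\lambda f(z)}$ is convex for convex $f$ with finite exponential moments. Schertzer treats the SK model, but his inequality is general. Together with Lemma \ref{lem:second} below, it gives the stronger bounds $O(\log N)$ and $O(\log N+N^{1-2\alpha})$ in the setting of Theorem \ref{thm:main}. The work in that route lies in Chen's theorem, which is proved through the Bou\'e--Dupuis stochastic control formula, using It\^o calculus. We show that Theorem \ref{thm:main} requires none of this.

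The inequality $\EE W^{-1}\leq\EE W^2$ is itself a known consequence of Chen's theorem; see \cite[Proposition 2.4]{CNZ} and \cite{LiuXie} for such bounds on polymers and multiplicative chaos. Our contribution is its direct derivation from the symmetry in \eqref{eq:M}, which we have not seen elsewhere. The ingredients are familiar. Translating the disorder by a random $x_\tau$ produces the planted model of Nishimori's gauge theory \cite{Nishimori}, and Gaussian translations are used to study negative moments in \cite{GHSS}. Jensen's inequality is combined with the same symmetry in \cite{ChenLam,CWL}. Bounding the overlap by convexity in the temperature, as we do for $\alpha<\frac12$, is standard, as is the Curie--Weiss estimate in Lemma \ref{lem:second}.

\section{Proof}

The first lemma bounds the variance in terms of $M$, and the second bounds $M$. Both hold for every $N\geq k$ and $\beta>0$.

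\begin{lemma}\label{lem:main}
We have
\begin{equation}\label{eq:inverse}
\EE W^{-1}\leq M.
\end{equation}
Consequently,
\begin{align}
\Var(F_N(\beta))&\leq(2+\log M)^2,\label{eq:var1}\\
\Var(F_N(\beta))&\leq\frac{\log M}{h}+\frac{hv}{2}\qquad\text{for every }h>0.\label{eq:var2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:second}
Let $\theta=\beta^2\rho(2\Lambda_N\Delta^2)$. Then
\[
\log M\leq k\log(N+1)+\tfrac34N(\theta-1)^2.
\]
\end{lemma}

We deduce the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The number $\rho(\Lambda_N\Delta^2)$ is the operator norm of the symmetric matrix $\Lambda_N^{1/2}\Delta^2\Lambda_N^{1/2}$, which equals $\Lambda^{1/2}\Delta^2\Lambda^{1/2}+O(N^{-1})$. Thus $\theta=\beta^2(\beta_c^{-2}+O(N^{-1}))$.

If $\beta=\beta_c$, or if $\beta^2=\beta_c^2+dN^{-\alpha}$ with $\alpha\geq\frac12$, then Lemma \ref{lem:second} gives $\log M\leq k\log N+O(1)$. By \eqref{eq:var1}, the variance is $O((\log N)^2+1)$.

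If $\beta^2=\beta_c^2+dN^{-\alpha}$ with $\alpha<\frac12$, then Lemma \ref{lem:second} gives $\log M=O(N^{1-2\alpha})$, and $v=O(N)$ by \eqref{eq:cov}. By \eqref{eq:var2} with $h=N^{-\alpha}$, the variance is $O(N^{1-\alpha})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Translating $z$ by $x_\tau$ multiplies the term of $W$ indexed by $\sigma$ by $e^{x_\sigma\cdot x_\tau}$. Averaging over $\tau$ and using \eqref{eq:M}, we get
\[
2^{-N}\sum_\tau W(z+x_\tau)=M\,W(z).
\]
By convexity of $u\mapsto1/u$, followed by \eqref{eq:shift},
\[
\EE\frac1{M\,W(z)}
\leq2^{-N}\sum_\tau\EE\frac1{W(z+x_\tau)}
=2^{-N}\sum_\tau\EE\frac{e^{z\cdot x_\tau-v/2}}{W(z)}
=\EE\frac{W(z)}{W(z)}=1.
\]
This is \eqref{eq:inverse}.

Put $f=\log W$, so that $\Var(F_N(\beta))=\Var f$. By \eqref{eq:inverse}, $\EE e^{|f|}\leq\EE W+\EE W^{-1}\leq2M$. The function $u\mapsto(1+\log u)^2$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives
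\[
\Var f\leq\EE(1+|f|)^2\leq(1+\log(2M))^2,
\]
and \eqref{eq:var1} follows.

For \eqref{eq:var2}, note that $\nabla f$ and $\nabla^2f$ are the mean and the covariance matrix of $x_\sigma$ under the Gibbs measure, whose weights are proportional to $e^{z\cdot x_\sigma}$. So both are bounded, $f$ is convex, and $|\nabla f|^2+\operatorname{tr}\nabla^2f=v$. Using \eqref{eq:tools} and then convexity,
\[
\Var f\leq\EE|\nabla f(z)|^2=v-\EE[z\cdot\nabla f(z)]\leq v+\frac{\EE f((1-h)z)-\EE f(z)}{h}.
\]
By Jensen's inequality and \eqref{eq:inverse},
\[
\EE f((1-h)z)\leq\log\EE W((1-h)z)=-hv+\frac{h^2v}2,
\qquad
-\EE f(z)\leq\log\EE W^{-1}\leq\log M.
\]
Substituting these two bounds gives \eqref{eq:var2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Take $\sigma=(1,\dots,1)$ in \eqref{eq:M} and let $\tau$ be uniformly distributed. The averages $m_s=n_s^{-1}\sum_{i\in I_s}\tau_i$ are independent. With $y=(\sqrt{n_s}\,m_s)_{s=1}^k$, formula \eqref{eq:cov} becomes
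\[
x_\sigma\cdot x_\tau=\beta^2\,y^T\Lambda_N^{1/2}\Delta^2\Lambda_N^{1/2}y\leq\frac\theta2\sum_{s=1}^kn_sm_s^2 .
\]
The variable $m_s$ takes $n_s+1$ values. By the Chernoff bound for the binomial distribution, it takes the value $m$ with probability at most $e^{-n_sJ(m)}$, where
\[
J(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\sum_{j\geq1}\frac{m^{2j}}{2j(2j-1)}\geq\frac{m^2}2+\frac{m^4}{12}.
\]
Completing the square in $m^2$ shows that $\frac{\theta-1}2m^2-\frac1{12}m^4\leq\frac34(\theta-1)^2$. Therefore
\[
M\leq\prod_{s=1}^k(n_s+1)\,e^{\frac34n_s(\theta-1)^2}\leq(N+1)^ke^{\frac34N(\theta-1)^2}.\qedhere
\]
\end{proof}

\end{document}
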